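# The Price of Decentralization in Finding Market Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** In the trade design of Nesterov and Shikhman, $K$ producers post their own prices and observe only their own orders. We determine how fast any such process can approach equilibrium in $t$ rounds. Errors are measured in revenue and welfare. The worst case is taken over markets with arbitrarily many goods, where each producer has Euclidean size at most $1/K$, and the demand and an equilibrium price have norm at most one. Suppose that orders are not split among equally cheap sellers. Then the optimal error of the individual prices and of the average flows has order $\min\{1,\sqrt{K/t}\}$, even for randomized processes. For the lowest posted price alone, with ties resolved by fixed rankings, this order is still optimal among deterministic processes. With shared randomness it becomes $\min\{\sqrt{K/t},t^{-1/4}\}$, up to a logarithmic factor. If orders are split equally, a randomized process brings all prices to the regulator's accuracy $1/\sqrt t$, up to a factor logarithmic in $t$ and the number of goods.

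**Keywords** Market equilibrium • Price adjustment • Decentralization of prices • Lower complexity bounds • Subgradient methods

## 1 Introduction

Friedrich Hayek wrote about the price system [8]: "The most significant fact about this system is the economy of knowledge with which it operates, or how little the individual participants need to know in order to be able to take the right action." We ask how much time this economy of knowledge costs.

The excessive revenue model of Nesterov and Shikhman [16, 17] makes the question precise. Its equilibrium prices minimize a convex function $\mathscr E$, whose subgradients are the excess supplies. A regulator who observes these subgradients can minimize $\mathscr E$ at the rate $O(1/\sqrt t)$. In the *trade design* there is no regulator. Each of $K$ producers posts a price vector, consumers order from the cheapest sellers, and a producer sees only its own orders. It is shown in [16] that the quasi-monotone subgradient method [15] still converges at the rate $O(1/\sqrt t)$, which is described there as the best one for large-scale nonsmooth minimization.

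The constant in the second estimate depends on $K$. If a market of fixed total size is divided among $K$ producers, the two estimates read

$$\text{regulation: } O\big(1/\sqrt t\,\big),\qquad \text{trade: } O\big(\sqrt{K/t}\,\big).$$

The classical lower bound [14] cannot tell whether the extra factor is necessary. It applies to methods that pool all observations, and such methods can imitate the regulator. We prove lower bounds against *all* processes that use only the information of the trade design. These may have unlimited memory and computing power, share random bits, and use prices as signals. The first conclusion is:

> If orders are not split, trade needs in the worst case $K$ times as many rounds as regulation, up to a constant factor.

Thus the method of [16] is optimal in $K$ and $t$ jointly. One may be satisfied with less, and require only the lowest posted price to be accurate. Then a new rate appears: randomized processes need, and up to a logarithm can do with, about $\min\{K\varepsilon^{-2},\varepsilon^{-4}\}$ rounds for accuracy $\varepsilon$. In a market with many producers, decentralization therefore squares the regulator's complexity $\varepsilon^{-2}$.

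The table collects the results for the normalized markets of Definition 1. As usual in large-scale complexity theory, the hard market and its number of goods $n$ depend on $t$.

| Error of | Ties among sellers | Processes | Optimal order | Remaining gap |
|---|---|---|---|---|
| individual prices, flows | unsplit | all | $\min\{1,\sqrt{K/t}\}$ | constant |
| lowest price | fixed rankings | deterministic | $\min\{1,\sqrt{K/t}\}$ | constant |
| lowest price | fixed or random rankings | all | $\min\{\sqrt{K/t},t^{-1/4}\}$ | $(\log t)^{1/4}$ |
| individual prices | split equally | all | $1/\sqrt t$ | $\sqrt{\log(nt)}$ |

For the auction design with $I$ bidders and unsplit offers, we also show that the order $\min\{1,\sqrt{I/t}\}$ is optimal up to $\sqrt{\log t}$.

We know of no earlier lower bound for these designs beyond [14]. Ivanova et al. [10] obtain the rate $O(1/t^2)$ in a related model, but with strongly convex costs and a center that collects forecasts and announces a price. In distributed optimization, the bounds of [3, 19] count rounds in which machines exchange whole vectors, and in [19] the network affects only the term of order $1/\varepsilon$. The bounds of [1, 6, 20] count transmitted bits, and some of them grow with the number of machines. They do not apply directly here, since posted prices are real vectors which the market compares free of charge. Viewing uncoupled dynamics as communication goes back at least to [7], and reducing to a single rarely addressed player is a standard idea, cf. [18].

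Section 2 introduces the processes and makes the constant in the estimate of [16] explicit. Section 3 contains the lower bounds. Section 4 constructs the processes which match the last two rows of the table.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x^{(j)}$ for coordinates, $e_j$ for coordinate vectors and $\mathbf 1$ for the vector of ones. Positive parts $x_+$, minima and maxima of vectors are coordinatewise. Expectation is denoted by $\mathbf E$.

## 2 Markets and Price Adjustment

### 2.1 Producers and Consumers

We recall the model from [16, Sect. 2]. There are $n$ goods. Producer $k\in\{1,\dots,K\}$ has a compact convex production set $\mathscr Y_k\subset\mathbb R^n_+$, a continuous convex cost $c_k$ and a fixed cost $\kappa_k\ge0$. Consumer $i\in\{1,\dots,I\}$ has a compact convex set $\mathscr X_i\subset\mathbb R^n_+$ of acceptable bundles and a wealth $w_i\geq 0$. For $p\in\mathbb R^n$ put

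$$P_k(p)\stackrel{\rm def}{=}\max_{y\in\mathscr Y_k}\big(\langle p,y\rangle-c_k(y)-\kappa_k\big)_+,\qquad W_i(p)\stackrel{\rm def}{=}\max_{x\in\mathscr X_i}\big(w_i-\langle p,x\rangle\big)_+ .$$

The *total excessive revenue* is $\mathscr E=\sum_kP_k+W$, where $W=\sum_iW_i$.

A supply of producer $k$ is a most profitable bundle multiplied by a participation level $\alpha_k\in[0,1]$. This level is $1$ if the profit exceeds $\kappa_k$, and $0$ if it is below $\kappa_k$. Likewise, a demand is a cheapest acceptable bundle multiplied by a level $\beta_i\in[0,1]$. This level is $1$ if the bundle costs less than $w_i$, and $0$ if it costs more.

By [16, Sect. 2.3], the supplies form $\partial P_k(p)$, the aggregate demands form $-\partial W(p)$, and the equilibrium prices are the minimizers of $\mathscr E$ on $\mathbb R^n_+$. We denote the minimal value by $\mathscr E^*$.

**Definition 1 (Normalized Market).** A market is *normalized* if $\|y\|\le1/K$ on every $\mathscr Y_k$, if $\|\sum_ix_i\|\le1$ whenever $x_i\in\mathscr X_i$, and if some equilibrium price satisfies $\|p^*\|\le1$.

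The bounds $L/K$, $L$ and $R$ reduce to these by a change of units, which multiplies all estimates by $LR$. In each of our hard markets every good can be produced. Hence they are productive in the sense of [16, Definition 2], with the empty subset of consumers.

### 2.2 Trade Processes

In round $r=0,1,\dots$ producer $k$ posts $p_k[r]\in\mathbb R^n_+$ and chooses a supply $y_k[r]$. Consumers form their demands at the lowest price $p[r]=\min_kp_k[r]$, and order each good from its cheapest sellers. Let $d_k[r]\in\mathbb R^n_+$ be the total order received by producer $k$.

**Definition 2 (Trade Process).** Given $n$, $K$ and a horizon $t$, a *process* consists of arbitrary measurable rules. They determine the choices of producer $k$ in round $r$ from its own data $(\mathscr Y_k,c_k,\kappa_k)$, its orders $d_k[0],\dots,d_k[r-1]$, and a common random seed. A process which ignores the seed is *deterministic*.

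The convergence theorem of [16] allows consumers to resolve ties among sellers in any way. We distinguish three cases.

- Orders are *unsplit* if in every round each good is ordered from at most one producer.
- Orders follow *rankings* if this producer is the first cheapest seller in a ranking attached to the round. The rankings are either fixed in advance or drawn at random, independently of the market. This includes choosing a cheapest seller uniformly at random.
- Orders are *split equally* if all cheapest sellers of a good receive the same share.

A consumer may also have several optimal bundles. Our upper bounds hold for every choice among them. In the lower bounds we specify a simple choice as part of the market.

Following [16], we consider the individual prices, the lowest price, and the average flows. Let $\bar y_k,\bar\alpha_k,\bar\beta_i$ and $\bar x$ be the averages over rounds $0,\dots,t$ of the supplies, the participation levels and the aggregate demand. Put $\bar y=\sum_k\bar y_k$, and define the welfare

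$$\Phi=\sum_i\bar\beta_iw_i-\sum_k\bar\alpha_k\big(c_k(\bar y_k/\bar\alpha_k)+\kappa_k\big),$$

where terms with $\bar\alpha_k=0$ vanish. The three errors are

$$\begin{aligned}
\Delta_{\rm ind}[t]&=\sum_kP_k(p_k[t])+W(p[t])-\mathscr E^*,\\
\Delta_{\rm low}[t]&=\mathscr E(p[t])-\mathscr E^*,\\
\Delta_{\rm flow}[t]&=\mathscr E^*-\Phi+2\|(\bar x-\bar y)_+\|.
\end{aligned}$$

The definition of $\mathscr E$ gives

$$\Phi+\langle p,\bar y-\bar x\rangle\le\mathscr E(p)\quad\text{for all }p.\tag{1}$$

Taking $p=p^*$, we see that $\Delta_{\rm flow}$ bounds both the welfare loss and the norm of the shortage. Monotonicity of $P_k$ and the subgradient inequality give

$$0\le\Delta_{\rm low}[t]\le\Delta_{\rm ind}[t]\le1+\max_k\|p_k[t]\|.\tag{2}$$

If all producers always post zero, then $\Phi=\mathscr E(0)$, and all three errors are at most $2$.

### 2.3 Quasi-Monotone Pricing

With common confidence parameters $\chi[r]$, the process of [16] starts at $p_k[0]=0$ and sets

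$$p_k[r+1]=\frac{r+1}{r+2}\,p_k[r]+\frac1{(r+2)\chi[r]}\Big(\sum_{s=0}^r\big(d_k[s]-y_k[s]\big)\Big)_+ .\tag{TRA}$$

The next statement only makes the constants in their analysis explicit.

**Theorem 1 (Rate of (TRA)).** *Let $\chi[r]=\sqrt{(r+1)/K}$. In a normalized market, however ties are resolved, all three errors of (TRA) are at most $4\sqrt{K/t}$ for $t\ge1$.*

*Proof.* We apply [16, Lemma 2] with the prox-function $\frac12\sum_k\|p_k\|^2$, and evaluate its penalty term at $(p,\dots,p)$. For nondecreasing parameters, with $\chi[-1]=\chi[0]$, it gives for every $p\ge0$

$$\mathscr E^*+\Delta_{\rm ind}[t]\le\Phi+\langle p,\bar y-\bar x\rangle+\frac{K\chi[t]}{2(t+1)}\|p\|^2+\frac1{t+1}\sum_{r=0}^t\frac{\sum_k\|y_k[r]-d_k[r]\|^2}{2\chi[r-1]}.$$

Supplies and orders are nonnegative, so each numerator in the last sum is at most $1/K+1\le2$. Hence the last term is at most $2\sqrt{K/t}$. For $\Delta_{\rm ind}$, take $p=p^*$ and use (1). For $\Delta_{\rm flow}$, take $p$ of length $2$ in the direction of $(\bar x-\bar y)_+$, or $p=0$ if there is no shortage. □

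Merging all producers into one gives the regulator's bound $4/\sqrt t$.

## 3 Lower Complexity Bounds

In each hard market only one or two orders are placed per round. Most price setters therefore receive few orders, and have few possible histories.

### 3.1 Individual Prices and Market Flows

**Theorem 2 (Optimality of (TRA)).** *For all $K,t\ge1$ there is $n=O(t^2)$ with the following property. For every process there is a normalized market with $n$ goods, $K$ identical producers and one consumer such that, whenever orders are unsplit,*

$$\min\big\{\mathbf E\,\Delta_{\rm ind}[t],\ \mathbf E\,\Delta_{\rm flow}[t]\big\}\ge\frac1{400}\min\Big\{1,\sqrt{K/t}\Big\}.$$

We use a market version of the max-type function from [14]. Put

$$h=\lceil2t/K\rceil,\qquad m=64h,\qquad q=10^5t,\qquad\lambda=1/\sqrt m.$$

A good is a pair $(j,a)$ of a category $j\in\{1,\dots,m\}$ and a variety $a\in\{1,\dots,q\}$. The consumer has wealth $\lambda$ and a *taste* $\sigma\in\{1,\dots,q\}^m$. All costs vanish, and

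$$\mathscr X=\operatorname{conv}\{e_{j,\sigma_j}:j\le m\},\qquad\mathscr Y_k=\Big\{y\ge0:\|y\|\le\frac\lambda{2K}\Big\}.$$

The consumer orders one unit of the cheapest good $(j,\sigma_j)$ with the least $j$, provided its price is at most $\lambda$. For $p\ge0$,

$$\mathscr E(p)=\frac\lambda2\|p\|+\big(\lambda-\mu(p)\big)_+,\qquad\mu(p)=\min_jp^{(j,\sigma_j)}.$$

Let $p^*=\lambda\sum_je_{j,\sigma_j}$. Then $\|p^*\|=1$ and

$$\mu(p)\le\lambda\langle p,p^*\rangle\le\lambda\|p\|.\tag{3}$$

Hence $\mathscr E(p)\ge\mu/2+(\lambda-\mu)_+\ge\lambda/2=\mathscr E(p^*)$, and the market is normalized.

Call a vector $u\ge0$ *aligned* if $\langle u,p^*\rangle>\|u\|/2$. The following estimate is proved in the Appendix.

**Lemma 1.** *If $\sigma$ is uniformly distributed, a fixed vector $u\geq 0$ is aligned with probability at most $(700/q)^{4h}$.*

*Proof of Theorem 2.* Call a producer *light* if it receives at most $h$ orders in rounds $0,\dots,t-1$. There are at most $t$ orders, so at least $K/2$ producers are light.

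Fix the seed and a producer $k$. The vectors $p_k[t]$ and $\bar y_k$ are functions of its history, and these functions do not depend on $\sigma$. An order is described by a round and a good. Since $h\le2t$, a light producer has at most $(1+tmq)^h\le(129t^2q)^h$ possible histories.

Say that $k$ is *lucky* if one of these histories would make $p_k[t]$ or $\bar y_k$ aligned. By Lemma 1 this has probability at most

$$2\big(129\cdot700^4\,t^2/q^3\big)^h\le\tfrac14 .$$

We can therefore fix $\sigma$ so that the expected number of lucky producers, over the seed, is at most $K/4$. Let $U$ be the set of light producers who are not lucky. Then $\mathbf E|U|\ge K/4$.

For $k\in U$, inequality (3) gives $\mu(p_k[t])\le\frac\lambda2\|p_k[t]\|$, so that $\mathscr E(p_k[t])\ge\lambda$. The producers are identical and $W$ is nonincreasing. Thus

$$\Delta_{\rm ind}[t]\ge\frac1K\sum_k\big(\mathscr E(p_k[t])-\mathscr E^*\big)\ge\frac{\lambda|U|}{2K}.$$

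For the flows, note that $\Phi=\bar\beta\lambda=\langle p^*,\bar x\rangle$. Hence

$$\Delta_{\rm flow}[t]\ge\mathscr E^*-\Phi+\langle p^*,\bar x-\bar y\rangle=\sum_k\Big(\frac\lambda{2K}-\langle p^*,\bar y_k\rangle\Big)\ge\frac{\lambda|U|}{4K}.$$

Both expectations are at least $\lambda/16$. Finally, $h\le3\max\{1,t/K\}$ gives $\lambda\ge\frac1{14}\min\{1,\sqrt{K/t}\}$. □

### 3.2 A Market with Private Technologies

The preceding market is easy if only the lowest price matters. One producer can learn $\sigma$ while the others post high prices. We now make the equilibrium depend on private tables of the producers, with the taste as the address of the relevant entry. Storing a table in a convex function by a maximum over codewords is an idea known from [4].

Divide the producers into $F\le K$ *firms*, where firm $g$ has $K_g\ge K/(2F)$ members. Put

$$h=\lceil8t/F\rceil,\qquad m=4h+12,\qquad\lambda=1/\sqrt m,$$

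and let $q\ge4mtK$ be a power of two. Since $m\le48\max\{1,t/F\}$,

$$\lambda\ge\tfrac17\min\big\{1,\sqrt{F/t}\big\}.\tag{4}$$

Let $\mathscr C\subset\mathbb F_q^m$ be the Reed–Solomon code, formed by the values of all polynomials of degree less than $m/2$ at $m$ distinct points. It has $q^{m/2}$ words, and two different words agree in fewer than $m/2$ positions.

A good is now a triple $(j,a,b)$ with $j\le m$, $a\in\mathbb F_q$ and $b\in\{0,1\}$, so $n=2mq$. The two goods in $u_{j,a}=e_{j,a,0}+e_{j,a,1}$ are complements. The consumer has a taste $\sigma\in\mathscr C$, wealth $\lambda/2$, and

$$\mathscr X=\operatorname{conv}\{\tfrac12u_{j,\sigma_j}:j\le m\}.$$

It orders the cheapest of these $m$ bundles with the least $j$, provided it can afford it. This makes two orders, one for each good.

Firm $g$ has a publicly known category $j(g)$ and a private *table* $\tau_g:\mathscr C\to\{0,1\}$. For each word $\omega\in\mathscr C$ it can produce, at no cost, the bundle

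$$y_g(\omega)=\frac1{4F}\Big(\frac1m\sum_{j=1}^mu_{j,\omega_j}+\frac12\,e_{j(g),\,\omega_{j(g)},\,\tau_g(\omega)}\Big).$$

The table thus decides which good arises as a by-product. Each member of the firm has the production set $K_g^{-1}\operatorname{conv}\{y_g(\omega):\omega\in\mathscr C\}$.

Let $\phi_{j,b}$ be the fraction of all firms that have $j(g)=j$ and $\tau_g(\sigma)=b$. For a price $p$, let $b_j(p)$ be the index of the cheaper of the goods $(j,\sigma_j,0)$ and $(j,\sigma_j,1)$, with $b_j(p)=0$ in case of a tie. The next lemma says that making the scarcer good cheaper is costly.

**Lemma 2.** *This market is normalized, and for every $p\ge0$, with $b_j=b_j(p)$,*

$$\mathscr E(p)-\mathscr E^*\ge\frac\lambda{16}\sum_{j=1}^m\big(\phi_{j,1-b_j}-\phi_{j,b_j}\big)_+ .$$

*Proof.* The size bounds hold because $\|y_g(\omega)\|\le1/(4F)$ and $\|u_{j,a}\|=\sqrt2$. Put $\mu=\min_j\langle p,u_{j,\sigma_j}\rangle$, so that $W(p)=\frac12(\lambda-\mu)_+$. Letting every firm use the word $\sigma$, we obtain

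$$\mathscr E(p)\ge\frac\lambda4+\frac{|\mu-\lambda|}4+\frac18\sum_{j,b}\phi_{j,b}\,p^{(j,\sigma_j,b)}.$$

In each pair the two prices sum to at least $\mu$, and the larger is at least $\mu/2$. Hence the last sum is at least $\Gamma\mu$, where

$$\Gamma=\sum_j\Big(\min_b\phi_{j,b}+\frac12\big(\phi_{j,1-b_j}-\phi_{j,b_j}\big)_+\Big)\le1.$$

Since $\Gamma\mu\ge\Gamma\lambda-|\mu-\lambda|$, it follows that $\mathscr E(p)\ge\lambda/4+\Gamma\lambda/8$.

For each $j$, let $p^*$ give the price $\lambda$ to one good $(j,\sigma_j,b)$ with minimal $\phi_{j,b}$, and let all other prices vanish. Then $\|p^*\|=1$ and $W(p^*)=0$. At $p^*$ the word $\sigma$ earns a firm at least $\lambda/(4F)$. Any other word earns at most $(\lambda/2+\lambda/2)/(4F)$. So $\sigma$ is optimal for every firm, and

$$\mathscr E(p^*)=\frac\lambda4+\frac\lambda8\sum_j\min_b\phi_{j,b}.$$

Comparing this with the lower estimate proves both assertions. □

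Call a firm *light* if its members together receive at most $h$ orders in rounds $0,\dots,t-1$. There are at most $2t$ orders, so at least $3F/4$ firms are light.

The *record* $\Pi$ lists, for each of these rounds, either "no purchase" or the category bought and the two sellers. From now on $b_j=b_j(p[t])$.

We show that the final price is almost uncorrelated with the relevant table entry of a light firm. Counting the firm's histories is not enough, because its real-valued prices can encode the whole table. We use the fact that the market only compares these prices, and count sign patterns as in [2]. Two standard facts are needed; their proofs are recalled in the Appendix.

**Lemma 3.** *(a) Any $H$ affine functions on $\mathbb R^D$ have at most $(2H+1)^D$ joint sign patterns in $\{-,0,+\}^H$.*

*(b) (Massart [11]) If $\Psi\subset[-1,1]^{\mathscr C}$ is finite and $s_\omega$ are independent uniform signs, then*

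$$\mathbf E\max_{\psi\in\Psi}\frac1{|\mathscr C|}\sum_\omega\psi(\omega)s_\omega\le\sqrt{\frac{2\ln|\Psi|}{|\mathscr C|}}.$$

**Lemma 4 (Light Firms Reveal Almost Nothing).** *Fix the seed and the rankings. Let $\sigma\in\mathscr C$ and all table entries be independent and uniform. Let $f\in[-1,1]$ be a function of $\sigma$, $\Pi$, $b_1,\dots,b_m$ and the tables other than $\tau_g$, which vanishes unless firm $g$ is light. Then*

$$\big|\mathbf E\,f\cdot(-1)^{\tau_g(\sigma)}\big|\le\sqrt2/q.$$

*Proof.* Fix the other tables. By the choice of $q$ we have $(t+1)nK\le q^2$ and $1+mK^2\le q^2$.

**1.** A history of firm $g$ is a set of triples (round, good, member). There are at most $(1+tnK)^h\le q^{2h}$ histories with at most $h$ elements. For each of them and each round $r\le t$, list the prices which the members would post in round $r$, given the part of that history before $r$. This gives a vector

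$$z=z(\tau_g)\in\mathbb R^D,\qquad D\le q^{2h+2},$$

which does not depend on $\sigma$.

**2.** Consider a word $\sigma$ and a candidate record in which $g$ is light. Together they prescribe the orders of all producers. Hence they prescribe $nK$ hypothetical prices in each round $r\le t$. A price of a member of $g$ is a certain coordinate of $z$. Any other price is a constant that does not depend on $\tau_g$.

By induction over the rounds, the candidate is the true record if and only if the consumer's response to the hypothetical prices agrees with it in every round $r<t$. These responses, and $b_1,\dots,b_m$, are determined by the signs of the expressions

$$\pi_1+\pi_2-\pi_3-\pi_4,\qquad\pi_1+\pi_2-\lambda,$$

where $\pi_1,\dots,\pi_4$ run through the hypothetical prices of one round, with repetitions allowed. Each expression is an affine function of $z$.

**3.** Collect these functions over all words, candidates and rounds. Their number satisfies

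$$H\le q^{m/2}(1+mK^2)^t\cdot2(t+1)(nK)^4\le2q^{m/2+2t+8}.$$

As $m/2+2t+9\le4mt\le q$, we have $\ln(2H+1)\le q^2$.

The sign pattern at $z(\tau_g)$ determines, for every $\sigma$ simultaneously, whether $g$ is light. If so, it also determines $\Pi$ and $b_1,\dots,b_m$. It therefore determines the whole map $\sigma\mapsto f$. By Lemma 3(a), this map belongs to a family $\Psi$ which does not depend on $\tau_g$ and has $\ln|\Psi|\le q^{2h+4}$.

Since $|\mathscr C|=q^{2h+6}$, the assertion follows from Lemma 3(b), applied to $\Psi$ and to $-\Psi$ with $s_\omega=(-1)^{\tau_g(\omega)}$. □

### 3.3 The Lowest Price

**Theorem 3 (Complexity of the Lowest Price).** *Let $K,t\ge1$.*

*(i) There is $n=O(Kt^3)$ such that, for every process and for fixed or random rankings, some normalized market with $n$ goods and one consumer gives*

$$\mathbf E\,\Delta_{\rm low}[t]\ge\frac1{400}\min\Big\{\sqrt{K/t},\ t^{-1/4}\Big\}.$$

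*(ii) There is $n=O(Kt^3+2^Kt)$ such that, for every deterministic process and for fixed rankings, some normalized market with $n$ goods and one consumer gives*

$$\Delta_{\rm low}[t]\ge\frac1{400}\min\Big\{1,\sqrt{K/t}\Big\}.$$

*Proof.* Draw the taste and the tables as in Lemma 4. Define

$$\varepsilon_g=\begin{cases}(-1)^{\tau_g(\sigma)+b_{j(g)}},&\text{if }g\text{ is light},\\0,&\text{otherwise}.\end{cases}$$

**(i)** Take $F=\min\{K,\lceil\sqrt t\,\rceil\}$ and the least admissible $q$. Then $F\le t$ and $F\le2\sqrt t\le h\le m$, so we may put $j(g)=g$. Every firm with $\varepsilon_g=-1$ contributes $1/F$ to the sum in Lemma 2.

The indicator of $\varepsilon_g=-1$ is $(|\varepsilon_g|-\varepsilon_g)/2$. We have $\sum_g|\varepsilon_g|\ge3F/4$, and Lemma 4 gives $\mathbf E\,\varepsilon_g\le\sqrt2/q$. Since $q\ge64$,

$$\mathbf E\,\Delta_{\rm low}[t]\ge\frac\lambda{16}\cdot\frac12\Big(\frac34-\frac{\sqrt2}q\Big)\ge\frac\lambda{48}.$$

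This holds for every seed and all rankings. Averaging over them, we find one taste and one set of tables with the same bound. Now use (4) and $F\geq\min\{K,\sqrt t\}$.

**(ii)** Take $F=K$, put $j(g)=1$ for all $g$, and choose the least admissible $q\ge2^{K+1}$. For a nonempty set $U$ of firms, apply Lemma 4 to one $g\in U$, with all remaining factors included in $f$. This gives $|\mathbf E\prod_{g\in U}\varepsilon_g|\le\sqrt2/q$. Consequently,

$$\mathbf E\prod_{g=1}^K(1-\varepsilon_g)\ge1-2^K\sqrt2/q>0.$$

Hence there are a taste and tables for which no $\varepsilon_g$ equals $1$. In that market every light firm has $\tau_g(\sigma)=1-b_1$. So $\phi_{1,1-b_1}\ge3/4$ and $\phi_{1,b_1}\le1/4$. Lemma 2 yields $\Delta_{\rm low}[t]\ge\lambda/32$, and (4) completes the proof. □

### 3.4 Auction

In the auction design of [16], consumer $i$ posts bids $p_i$, producers offer each good to its highest bidders, and a consumer observes only the offers made to it. We use Definitions 1 and 2 with the two sides exchanged. The error is

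$$\Delta_{\rm auc}[t]=\sum_kP_k\big(\max_ip_i[t]\big)+\sum_iW_i(p_i[t])-\mathscr E^*.$$

With the same exchange, the proof of Theorem 1 gives $\Delta_{\rm auc}[t]\le4\sqrt{I/t}$ for the process (AUC) of [16].

**Theorem 4 (Near-Optimality of (AUC)).** *For all $I,t\ge1$ there is $n=O(t\ln 2t)$ such that, for every auction process, some normalized market with $n$ goods and one producer gives, whenever offers are unsplit,*

$$\mathbf E\,\Delta_{\rm auc}[t]\ge\frac{\min\{1,\sqrt{I/t}\}}{1200\sqrt{\ln2t}}.$$

*Proof.* Put $h=\lceil2t/I\rceil$, $n=h\lceil100\ln2t\rceil$ and $\lambda=1/\sqrt n$. The producer has the set $\{y\ge0:\langle\mathbf 1,y\rangle\le1\}$, no fixed cost, and the cost $\langle c,y\rangle$ with $c$ uniform in $\{0,\lambda\}^n$. It offers one unit of the first most profitable good, or nothing if no good is profitable. Every consumer has wealth $1/I$ and the single bundle $\mathbf 1/(2In)$.

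The producer's profit at bids $p$ is $\max_j(p^{(j)}-c^{(j)})_+\ge\frac1n\sum_j(p^{(j)}-c^{(j)})_+$. Using $a_+-a/2=|a|/2$, we see that $c$ is the equilibrium price and that

$$\Delta_{\rm auc}[t]\ge\frac1{2In}\sum_i\|p_i[t]-c\|_1 .$$

For a fixed $p$, the events $|p^{(j)}-c^{(j)}|\ge\lambda/2$ are independent and have probability at least $1/2$. By Hoeffding's inequality, $\|p-c\|_1<\lambda n/8$ has probability at most $e^{-n/8}\le(2t)^{-12h}$.

At least $I/2$ consumers receive at most $h$ offers. Such a consumer has at most $(1+tn)^h\le(2t)^{8h}$ histories. As in Theorem 2, we can fix $c$ so that, in expectation, at least $I/4$ consumers have $\|p_i[t]-c\|_1\ge\lambda n/8$. Thus $\mathbf E\,\Delta_{\rm auc}[t]\ge\lambda/64$, and $n\le306\max\{1,t/I\}\ln2t$. □

## 4 Processes with Rates Independent of $K$

We now show that the exponent $1/4$ is sharp, and that Theorem 2 needs an assumption on ties. The processes below use prices as signals. They mark the limits of the lower bounds and are not meant as models of behavior.

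### 4.1 Subgradient Method with a Ledger

We start from the randomized incremental subgradient method [12], which consults one random producer per step. Its use in markets with a central price clock appears in [5]. Without such a clock, the current price has to be passed on through the consumers' orders.

To make this cheap, we treat the price as a queue of unfilled demand, as is customary in network control [13], and let each item leave the queue in one piece. To make observations of demand repeatable, we round them to a randomly shifted grid, cf. [9].

Fix $N\ge1$, and put $\eta=1/\sqrt N$ and $\rho=\eta/\sqrt n$. For $r=1,\dots,N$ the seed provides independent uniform variables

$$k_r\in\{1,\dots,K\},\qquad\xi_r\in[0,\rho]^n,\qquad\theta_r\in[0,1].$$

Define $R_r(x)^{(j)}=\rho\big(\lfloor x^{(j)}/\rho-\theta_r\rfloor\big)_+$. For $x\ge0$ we have

$$0\le R_r(x)\le x,\qquad\|x-R_r(x)\|\le2\eta.\tag{5}$$

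Let $x(v)$ and $y_k(v)$ be the aggregate demand and the supply of least norm at the price $v$. The method keeps a list of *lots*, each belonging to one good. The list is initially empty.

**Ledger Method, step $r$** (LM)

**1.** Let $p_r^{(j)}$ be the total size of the open lots of good $j$, and put $v_r=p_r+\xi_r$.

**2.** Put $\hat x_r=R_r(x(v_r))$. For each $j$ with $\hat x_r^{(j)}>0$, open a lot of size $\eta\hat x_r^{(j)}$.

**3.** Put $\hat y_r=Ky_{k_r}(v_r)$. For each $j$, start with the budget $\eta\hat y_r^{(j)}$ and go through the open lots of good $j$, oldest first. While the budget covers the next lot, close it and subtract its size. If a lot of size $a$ exceeds the remaining budget $B$, close it with probability $B/a$, and stop.

The *ledger* lists all lots with the steps at which they were opened and closed. The output is $\bar v=\frac1N\sum_rv_r$.

**Lemma 5.** *In a normalized market, $\mathbf E\,\mathscr E(\bar v)-\mathscr E^*\le5\eta$.*

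*Proof.* Condition on everything that precedes the coin tosses in step $r$. The mean of $p_{r+1}$ is then $(p_r+\eta\hat x_r-\eta\hat y_r)_+$. A toss for a lot of size $a$ adds a variance of at most $a^2\cdot B/a$, which is $a^2$ times the probability that the lot is closed.

Each lot is closed at most once. Hence the expected variances of all steps sum to at most $\eta^2\,\mathbf E\sum_r\|\hat x_r\|^2\le1$.

The map $(\cdot)_+$ is nonexpansive, and $\|\hat y_r-\hat x_r\|^2\le2$. Expanding $\|p_{r+1}-p^*\|^2$ and summing over $r$ gives

$$2\eta\sum_r\mathbf E\langle\hat y_r-\hat x_r,p_r-p^*\rangle\le\|p^*\|^2+2\eta^2N+1\le4.\tag{6}$$

Let $g_r=\sum_ky_k(v_r)-x(v_r)\in\partial\mathscr E(v_r)$. We have $\langle g_r,\xi_r\rangle\le\eta$. By (5) and $p_r\geq 0$, we also have $\langle\hat x_r-x(v_r),p_r-p^*\rangle\le2\eta$. Since $k_r$ is independent of $p_r$ and $v_r$,

$$\mathbf E\,\mathscr E(v_r)-\mathscr E^*\le\mathbf E\langle g_r,v_r-p^*\rangle\le\mathbf E\langle\hat y_r-\hat x_r,p_r-p^*\rangle+3\eta.$$

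Average over $r$, and use (6) and the convexity of $\mathscr E$. □

Put $M=\sqrt N+3$. The proof of the next lemma is in the Appendix.

**Lemma 6 (Repeatable Demand).** *There is $\delta\in(0,1]$, depending only on $n$ and $N$, such that in every normalized market the following event has probability at least $1-\eta/(1+M\sqrt n)$. For every $r\le N$, every aggregate demand $x$ at any price in $v_r+[0,\delta]^n$ satisfies $R_r(x)=\hat x_r$.*

We describe the processes on this event. Outside it, a producer who meets an unreadable signal posts $M\mathbf 1$ from then on, and all prices are truncated at $M$. By (2), this adds at most $\eta$ to the expected price errors.

### 4.2 Pricing via Relay

A producer is *idle* if it posts $M\mathbf 1$. Note that $v_s+\delta\mathbf 1<M\mathbf 1$ for all $s$. We use two kinds of rounds, in which all producers not mentioned are idle.

- *Reading step $s$.* A producer who knows $v_s$ posts it. It receives the whole demand and computes $\hat x_s$.
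- *Signalling at step $s$.* A sender and a receiver both know $v_s$ and $\hat x_s$. The sender holds one bit for each lot opened at step $s$. The receiver posts $v_s+\delta\mathbf 1$. The sender posts $v_s^{(j)}$ for the goods whose bit is $1$, and $M$ for all others.

In a signalling round the lowest price lies in $v_s+[0,\delta]^n$. By Lemma 6 and (5), every good with $\hat x_s^{(j)}>0$ is demanded. The receiver gets an order for it exactly when its bit is $0$. So all the bits are transmitted in one round. In neither kind of round is there a tie for the lowest price.

Let $\ell=\lceil\log_2(N+1)\rceil$.

**Pricing via Relay** (REL)

For $r=1,\dots,N$:

**1.** If $r>1$ and $k_r\ne k_{r-1}$, the ledger is handed over. For $s=1,\dots,r-1$:

(a) producer $k_r$ computes $v_s$ and reads step $s$;

(b) in $\ell$ signalling rounds at step $s$, producer $k_{r-1}$ sends the closing step of each lot opened at step $s$, or $0$ if the lot is open.

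**2.** Producer $k_r$ reads step $r$ and completes step $r$ of (LM).

Afterwards producer $k_N$ posts $\bar v$, and all others are idle.

**Theorem 5 (Convergence of Pricing via Relay).** *Let $t\ge16$ and $N=\lfloor\sqrt{t/\log_2t}\rfloor$. In every normalized market, for all $n$ and $K$ and however ties are resolved, (REL) gives*

$$\mathbf E\,\Delta_{\rm low}[t]\le8\Big(\frac{\log_2t}t\Big)^{1/4}.$$

*Proof.* On reaching the index $s$, the receiver knows all lots opened before step $s$ and their closing steps. These determine $p_s$, and hence $v_s$. By induction on $s$ and $r$, the handover can be carried out, and the process reproduces (LM) on the event of Lemma 6.

The number of rounds is at most $N^2(\ell+1)\le N^2(\log_2N+2)\le t$. Therefore $p[t]=\bar v$ on that event. Lemmas 5 and 6 bound the expected error by $6/\sqrt N$, and $N\ge\frac23\sqrt{t/\log_2t}$. □

Choosing the better of (TRA) and (REL) matches Theorem 3(i) up to the factor $O((\log t)^{1/4})$.

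### 4.3 Equal Splitting

If orders are split equally, one signal reaches all producers at once.

**Theorem 6 (Convergence under Equal Splitting).** *For all $n,K,t\geq 1$ there is a randomized process which, in every normalized market with equally split orders, gives*

$$\mathbf E\,\Delta_{\rm ind}[t]\le9\sqrt{\frac{\log_2(16nt)}t}.$$

*Proof.* Let $N=\lfloor t/\log_2(16nt)\rfloor$. If $N=0$, all producers post zero, and (2) applies. Otherwise all producers keep the ledger of (LM).

At step $r$ they all post $v_r$. Each receives the share $1/K$ of the demand and computes $\hat x_r$. Producer $k_r$ then closes some number $\gamma_r$ of lots. It encodes each of them by the bit $1$, followed by an index of $\ell'=\lceil\log_2(nN)\rceil$ bits. It ends the message with the bit $0$.

Let $s\le r$ be the first step with the largest number of opened lots, and call this number $\nu_r$. If $\nu_r=0$, there is nothing to send. Otherwise the message is sent by signalling at step $s$, with all other producers as receivers. Because of equal splitting, each of them reads the same $\nu_r$ bits per round. This takes at most $1+\gamma_r(\ell'+1)/\nu_r$ rounds.

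A lot closed at step $r$ was opened at a step which opened at most $\nu_r$ lots. Hence the lots opened at any one step contribute at most $1$ to $\sum_r\gamma_r/\nu_r$, and this sum is at most $N$. The total number of rounds is thus at most $N(\ell'+3)\le t$.

Afterwards all producers post $\bar v$. Lemmas 5 and 6 bound the expected error by $6/\sqrt N$, and $N\ge t/(2\log_2(16nt))$. □

*Remark 1.* Under equal splitting the order $1/\sqrt t$ cannot be improved. A single producer can simulate $K$ equal parts of itself and post their lowest price, so Theorem 2 with $K=1$ applies.

## 5 Conclusions

For normalized markets with many goods, the cost of replacing the regulator by trade depends on three features.

- *Who must be right.* If all prices or the flows must be accurate, and orders are unsplit, the cost is a factor of order $K$ in time. The process (TRA) is optimal up to an absolute constant for $t\geq K$.
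- *Randomization.* If only the lowest price matters, shared randomness caps this factor at about $\varepsilon^{-2}$. Under fixed rankings, deterministic processes gain nothing.
- *Ties.* Equal splitting, together with shared randomness, reduces the factor for prices to a logarithm.

We have not closed the logarithmic gaps in Theorems 4–6. Our proof of Theorem 3(ii) needs a number of goods exponential in $K$. None of the lower bounds concerns one fixed market as $t\to\infty$.

## Appendix

*Proof of Lemma 1.* The zero vector is never aligned, so let $\|u\|=1$. At most $16m$ coordinates of $u$ exceed $\lambda/4$. Let $Z$ count the goods $(j,\sigma_j)$ among them. By the Cauchy–Schwarz inequality,

$$\langle u,p^*\rangle\le\tfrac14+\sqrt{Z/m}.$$

Alignment therefore requires $Z\ge m/16=4h$. Now $Z$ is a sum of independent indicators with $\mathbf EZ\le16m/q$. A union bound over sets of $4h$ categories gives

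$$\Pr(Z\ge4h)\le\frac{(\mathbf EZ)^{4h}}{(4h)!}\le\Big(\frac{256e}q\Big)^{4h}\le\Big(\frac{700}q\Big)^{4h}.\qquad\square$$

*Proof of Lemma 3.* (a) Let $S(H,D)$ be the largest number of patterns, so that $S(0,D)=S(H,0)=1$. The points with a given pattern form a convex cell. A new nonconstant function divides only the cells that meet its zero hyperplane, each into at most three parts. Hence

$$S(H,D)\le S(H-1,D)+2S(H-1,D-1),$$

and the bound follows by induction.

(b) Let $X=\max_\psi\sum_\omega\psi(\omega)s_\omega$. For $a>0$, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give $e^{a\mathbf EX}\le|\Psi|e^{a^2|\mathscr C|/2}$. Take logarithms and optimize over $a$. □

*Proof of Lemma 6.* The function $W$ is convex, nonincreasing and $1$-Lipschitz on $\mathbb R^n$. Fix $r$ and $j$, condition on $p_r$, and put

$$\epsilon=\sqrt\delta,\qquad A(v)=\frac{W(v)-W(v+\epsilon e_j)}\epsilon\in[0,1].$$

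If $x\in-\partial W(v)$, convexity gives $A(v)\le x^{(j)}\le A(v-\epsilon e_j)$. The function $A$ is $(2/\epsilon)$-Lipschitz. For all $v\in v_r+[0,\delta]^n$, the coordinate $x^{(j)}$ therefore lies in the interval

$$J=\big[A(v_r)-2\epsilon\sqrt n,\ A(v_r-\epsilon e_j)+2\epsilon\sqrt n\big].$$

The laws of $v_r$ and $v_r-\epsilon e_j$ are at total variation distance at most $\epsilon/\rho$. So the expected length of $J$ is at most $\epsilon(1/\rho+4\sqrt n)$.

The $j$th coordinate of $R_r$ is constant on $J$ unless $J$ meets the grid $\rho(\theta_r+\mathbb Z)$. Since $\theta_r$ is independent of $J$, this has probability at most $\mathbf E|J|/\rho$. Summing over $r$ and $j$, the event of the lemma fails with probability at most

$$\frac{nN\sqrt\delta}\rho\Big(\frac1\rho+4\sqrt n\Big).$$

This bound does not depend on the market and tends to zero with $\delta$. □
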